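\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{Derivatives of Multilinear Polynomials\\
with $O(2^n)$ Multiplications and No Divisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilinear polynomial (MP) in $n$ variables has $2^n$ mixed derivatives.
Aronov's algorithm evaluates them with about $3\cdot2^n$ multiplications and
divisions at a point with invertible coordinates. The usual division-free
algorithm takes $n2^{n-1}$ multiplications. We give a division-free algorithm,
valid over every commutative ring, with $O(2^n)$ multiplications and
$(1+o(1))n2^n$ additions and subtractions. Over an infinite field, when linear
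operations are free, $(6+o(1))2^n$ multiplications suffice, and every
straight-line algorithm needs at least $3\cdot2^{n-1}-2$ multiplications and
divisions. In the same measure, the derivatives up to order $l$ cost
asymptotically as much as the value alone if and only if
$(n/2-l)/\sqrt n\to+\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

A multilinear polynomial and its derivatives at a point $x$ are
\begin{equation}\label{eq:MP}
 a(t)=\sum_{S\subseteq[n]}r_S\,t^S,\qquad
 b_S=\partial_Sa(x)=\sum_{U\supseteq S}r_U\,x^{U\setminus S},
\end{equation}
where $[n]=\{1,\dots,n\}$ and $t^S=\prod_{i\in S}t_i$. The inputs are $r$ and
$x$. When $n=2$ the outputs are
\[
 b_\emptyset=r_\emptyset+r_1x_1+r_2x_2+r_{12}x_1x_2,\quad
 b_1=r_1+r_{12}x_2,\quad b_2=r_2+r_{12}x_1,\quad b_{12}=r_{12}.
\]

Aronov \cite{Aronov} multiplies each $r_S$ by $x^S$, forms sums over supersets
with his $FMPD$ algorithm, and divides the sums by $x^S$. This takes
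$2^{n+1}-n-2$ multiplications, $n2^{n-1}$ additions and $2^n-2$ divisions. Shaw
and Traub \cite{ST} used the same scaling in one variable. The minimality
statements of \cite{Aronov} treat the three steps separately, which leaves two
questions. How many multiplications does the whole task need? Does a count
proportional to $2^n$ depend on the divisions, which require every $x_i$ to be
invertible?

The standard ways to avoid the divisions lose a factor of order $n$. Yates's
algorithm \cite{Yates} takes $n2^{n-1}$ multiplications; see \cite{Kim} for a
recent application to derivatives. Strassen's elimination of divisions
\cite{Strassen} has an overhead that grows with the degree. The task is also a
special case of subset convolution \cite{BHKK}, for which $(2n+1)2^n$ nonscalar
multiplications suffice over $\mathbb C$ \cite{VC,Zuiddam}.

We show that this loss is avoidable: $O(2^n)$ multiplications suffice over every
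commutative ring (Theorem~\ref{th:ring}). For more precise bounds, let
\[
 \sigma(n,l)=\sum_{j=0}^{l}\binom nj
\]
be the number of derivatives of order at most $l$. Let $M(n,l)$ be the least
number of multiplications and divisions in a straight-line algorithm for them
over a fixed infinite field, linear operations being free.
Theorems~\ref{th:field} and~\ref{th:lower} give, uniformly in $l$,
\begin{equation}\label{eq:main}
 2^n+\tfrac12\sigma(n,l)-o(2^n)\ \le\ M(n,l)\ \le\ 2^n+5\sigma(n,l)+o(2^n).
\end{equation}
The upper bound uses no divisions, and the lower bound allows them. Thus
Aronov's count for all derivatives cannot be improved asymptotically by a factor
greater than two. For orders sufficiently far below $n/2$, his count of about
$2\cdot2^n$ can be halved, and this is optimal. The only earlier lower bound we
know for unrestricted algorithms is $2^n-1$, which Pan's method \cite{Pan} gives
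for the value alone. We do not determine the best constant for all derivatives.

\section{Algorithm for Division-Free Derivatives Calculation}

Let $f$ be an MP in $k$ variables over a commutative ring, and let $f_S$ be its
coefficient of $t^S$. Define translation and dilation by
\[
 (T(y)f)(t)=f(t+y),\qquad (D(u)f)(t)=f(u_1t_1,\dots,u_kt_k).
\]
Then $(T(x)f)_S=\partial_Sf(x)$ and $(D(u)f)_S=u^Sf_S$. Yates's algorithm
replaces $f$ by $T(y)f$ in $k2^{k-1}$ updates:

\begin{tabbing}
\quad\=\quad\=\qquad\=\qquad\=\kill
\>\textsc{Shift}$(f,y)$\\
\>1\>\textbf{for} $i=1$ \textbf{to} $k$\\
\>2\>\>\textbf{for} each $S\subseteq[k]\setminus\{i\}$\\
\>3\>\>\>$f_S\leftarrow f_S+y_if_{S\cup\{i\}}$
\end{tabbing}

For $y=\one=(1,\dots,1)$ this is $FMPD$, and the three steps of \cite{Aronov}
amount to $T(x)=D(x)^{-1}T(\one)D(x)$.

Introduce an indeterminate $\theta$ and put $u_i=1+\theta x_i$. Since
$u_i(t_i+\theta^{-1})-\theta^{-1}=u_it_i+x_i$, we have
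\begin{equation}\label{eq:id}
 T(\theta^{-1}\one)\,D(u)\,T(-\theta^{-1}\one)=D(u)\,T(x).
\end{equation}
The right side is $T(x)+O(\theta)$. This is the familiar kind of approximation
behind the bounds of \cite{VC,Zuiddam}, and extracting its constant term by
interpolation costs a factor of order $k$. Here, however, the error is the
diagonal factor $D(u)$, which can be inverted in power series without any
division. Removing it leaves $T(x)$, which does not depend on $\theta$. We can
therefore let each power of $\theta$ carry a different input polynomial.

Call $m$ polynomials $f^{(0)},\dots,f^{(m-1)}$ a \emph{pack}, and store it as the
single MP $F=\sum_{j<m}\theta^jf^{(j)}$. Each $F_S$ is kept as a list of
coefficients in $\theta$. Let $\mathcal S$ be the family of sets whose derivatives
are wanted. The calculation has four steps:
\begin{enumerate}
\item Run \textsc{Shift}$(F,-\theta^{-1}\one)$.
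\item Multiply each $F_S$ by the polynomial $u^S$.
\item Run \textsc{Shift}$(F,\theta^{-1}\one)$.
\item For each $S\in\mathcal S$, return the $m$ coefficients of
      $(u^S)^{-1}F_S \bmod \theta^m$.
\end{enumerate}
Multiplication by $\theta^{-1}$ only moves a list, so Steps 1 and 3 consist of
subtractions and additions.

\begin{definition}
The procedure consisting of Steps 1--4 is called the \emph{packed algorithm}.
\end{definition}

\begin{lemma}\label{le:packed}
The packed algorithm returns $\partial_Sf^{(j)}(x)$ for all $S\in\mathcal S$ and
$j<m$. Every list in Steps 1--3 has length at most $m+k$. The tables of all $u^S$
and all $(u^S)^{-1}\bmod\theta^m$ can be prepared with at most $(m+k)2^k$
multiplications and as many additions and subtractions.
\end{lemma}

\begin{proof}
By \eqref{eq:id}, after Step 3 we have
$F_S=u^S\sum_{j<m}\theta^j\partial_Sf^{(j)}(x)$. The constant term of $u^S$ is
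$1$, so Step 4 returns the stated values.

During Step 1 the exponents of $\theta$ in $F_S$ lie in $[\,|S|-k,\ m-1\,]$.
After Step 2 they lie in $[\,|S|-k,\ m-1+|S|\,]$, and they stay there during
Step 3. Indeed, adding $\pm\theta^{-1}F_{S\cup\{i\}}$ to $F_S$ preserves either
system of intervals.

Build the tables by adjoining one element $i$ to $S$ at a time. Multiplying a
series $\sum p_j\theta^j$ by $u_i$ gives the coefficients $p'_j=p_j+x_ip_{j-1}$.
Multiplying it by $u_i^{-1}$ gives $p'_j=p_j-x_ip'_{j-1}$. Each set needs at most
$k$ updates of the first kind and $m$ of the second.
\end{proof}

A single MP in $n$ variables supplies its own packs. Choose $k$ of the variables
and expand in the others. This gives $2^{n-k}$ MPs in the chosen variables, all to
be differentiated at the same point. Group them into packs, filling the last pack
with zeros, and process the packs with one common pair of tables. Call this a
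\emph{pass}. Two passes over complementary sets of variables apply $T(x)$ to $a$.

\section{Multiplication Number in Derivatives Calculation}

All algorithms below are straight-line programs. Over a ring we allow $+$, $-$,
$\times$ and the constants $0,1$, and we count every operation. Over a field we use
the \emph{nonscalar} count, in which additions, subtractions and multiplications
by constants are free.

\subsection{All derivatives over a commutative ring}

For each $S$, Steps 2 and 4 apply the same two small matrices to every pack. The
next lemma takes advantage of this. It is a variant of known constructions for
rectangular matrix multiplication \cite{Schonhage,CKSU}. We include a proof
because we need integer coefficients and a count of additions.

\begin{lemma}\label{le:matrix}
Let $q\ge2$ and $W\ge q^{6q}$. Over any ring, a $q^3\times q^3$ matrix can be
multiplied by $W$ vectors with $O(q^3W)$ multiplications and $O(q^4W)$ additions
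and subtractions. The implied constants are absolute.
\end{lemma}

\begin{proof}
First take a $q\times q$ matrix $X$. Regard it as a function on
$\Omega=[q]\times\{0,\dots,q\}$ by setting $X_{\alpha0}=0$. Let
$C=[q-1]\times[q]$. Define the following functions of $(\alpha,\beta)\in\Omega$,
where $\delta$ is the Kronecker delta:
\begin{align*}
 y_j&=\delta_{\beta j}-\delta_{\beta0},&
 z_i&=\delta_{\alpha i}&&(i,j\in[q]),\\
 v_c&=\delta_{\alpha i}(\delta_{\beta j}-\delta_{\beta0}),&
 w_c&=(\delta_{\alpha i}-\delta_{\alpha q})\delta_{\beta j}&&(c=(i,j)\in C).
\end{align*}
Writing $\langle f,g\rangle$ for the sum of the values of $fg$, we have
\begin{equation}\label{eq:orth}
 \langle z_i,y_j\rangle=\langle z_i,v_c\rangle=\langle w_c,y_j\rangle=0,\qquad
 \langle w_{c'},v_c\rangle=\delta_{cc'},\qquad
 \langle z_i,Xy_j\rangle=X_{ij}.
\end{equation}

We multiply $X$ by $K=q\,(q(q-1))^{q-1}$ vectors. Index them by the pairs
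$(p,\mathbf c)$ with $p\in[q]$ and $\mathbf c\in C^{[q]\setminus\{p\}}$. For
$\omega\in\Omega^q$ put
\[
 \widehat X(\omega)=\sum_{e=1}^qX(\omega_e),\quad
 Y_{p\mathbf cj}(\omega)=y_j(\omega_p)\prod_{e\ne p}v_{c_e}(\omega_e),\quad
 Z_{p\mathbf ci}(\omega)=z_i(\omega_p)\prod_{e\ne p}w_{c_e}(\omega_e).
\]
Consider the contribution of $X(\omega_e)$ to
$\langle Z_{p'\mathbf c'i},\widehat XY_{p\mathbf cj}\rangle$. It is a product of
$q$ sums, one for each coordinate. If $p\ne e$, the sum in coordinate $p$ vanishes
by \eqref{eq:orth}. If $p=e\ne p'$, the sum in coordinate $p'$ vanishes. Only the
case $p=p'=e$ remains, and so
\[
 \langle Z_{p'\mathbf c'i},\widehat XY_{p\mathbf cj}\rangle
 =\delta_{pp'}\delta_{\mathbf c\mathbf c'}X_{ij}.
\]
If the input vectors have entries $V_{p\mathbf cj}$, form
$\widehat V=\sum V_{p\mathbf cj}Y_{p\mathbf cj}$. The output entries are then
$\langle Z_{p\mathbf ci},\widehat X\widehat V\rangle$. The pointwise product
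$\widehat X\widehat V$ takes $P=(q(q+1))^q$ multiplications, and
\[
 1\le\frac{P}{qK}=\frac{q+1}{q}\Bigl(1+\frac2{q-1}\Bigr)^{q-1}<12 .
\]

Each of the families $y,z,v,w$ forms a matrix with $O(q^2)$ nonzero entries, all
equal to $\pm1$. For fixed $p$, compute the contribution to $\widehat V$ one
coordinate at a time, with coordinate $p$ last. That coordinate takes $O(P)$
additions and subtractions, and each of the others takes $O(P/q)$. The outputs are
obtained in the same way, with coordinate $p$ first. Together with $\widehat X$,
this makes $O(qP)$ additions and subtractions.

The scheme does not use commutativity, so it applies to block matrices. Three
levels of it multiply a $q^3\times q^3$ matrix by $K^3$ vectors with
$P^3=O(q^3K^3)$ multiplications. Since $q^2\le qK\le P$, each level takes
$O(qP^3)$ additions and subtractions. Finally, $K^3\le q^{6q}\le W$, so rounding
$W$ up to a multiple of $K^3$ at most doubles it.
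\end{proof}

\begin{theorem}\label{th:ring}
Over every commutative ring, all $2^n$ derivatives \eqref{eq:MP} can be computed
without divisions using $O(2^n)$ multiplications and $n2^n+O(\sqrt n\,2^n)$
additions and subtractions. The program does not depend on the ring.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Make two passes, with $k=\lfloor n/2\rfloor$ and
$k=\lceil n/2\rceil$. In each take $q=\lceil\sqrt n\,\rceil$ and $m=q^3-k$. The
number of packs is $W=\lceil2^{n-k}/m\rceil$. It exceeds
$q^{6q}=2^{O(\sqrt n\log n)}$, and
\[
 2^kq^3W=2^n\bigl(1+O(n^{-1/2})\bigr).
\]
By Lemma~\ref{le:packed} all lists have length at most $q^3$, and the tables cost
$O(q^32^k)=o(2^n)$ operations. Steps 1 and 3 together take at most $k2^kq^3W$
additions and subtractions.

For fixed $S$, each of Steps 2 and 4 multiplies $W$ lists by one matrix of size at
most $q^3\times q^3$, whose nonzero entries come from the tables. Apply
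Lemma~\ref{le:matrix} and sum over the $2^k$ sets $S$. These steps take $O(2^n)$
multiplications and $O(\sqrt n\,2^n)$ additions and subtractions. The two values
of $k$ add up to $n$, which gives the totals.
\end{proof}

The total number of operations has the same leading term, $n2^n$, as in
\textsc{Shift}, while the share of multiplications falls from one half to
$O(1/n)$. The constants supplied by Lemma~\ref{le:matrix} are large.

A routine monotonicity argument shows that the subtractions are necessary. The
part of $b_S$ of degree two is
\begin{equation}\label{eq:Q}
 Q_S=\sum_{i\notin S}x_i\,r_{S\cup\{i\}} .
\end{equation}
Suppose that a real algorithm uses only $+$, $\times$ and nonnegative constants.
By induction on its steps, $Q_S$ is a nonnegative combination of the forms
$\lambda\mu$, where $\lambda$ and $\mu$ are the linear parts of the operands of a
multiplication. No two monomials of $Q_S$ share a variable, so every $\lambda\mu$
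that contributes is a single monomial. There are $n2^{n-1}$ different monomials in
\eqref{eq:Q}, and each needs its own multiplication. Thus permitting either
division or subtraction reduces the number of multiplications and divisions from
$n2^{n-1}$ to $O(2^n)$.

\subsection{Derivatives up to a given order over a field}

Over an infinite field, a polynomial product with $d$ coefficients takes $d$
nonscalar multiplications by evaluation and interpolation. For one pack, Step 2
therefore costs at most $m+k$ per set, and Step 4 costs less than $2m$ per set in
$\mathcal S$. Including the tables, a pass over $J$ polynomials in $k$ variables
takes at most
\begin{equation}\label{eq:pass}
 \lceil J/m\rceil\bigl((m+k)2^k+2m|\mathcal S|\bigr)+(m+k)2^k
\end{equation}
nonscalar multiplications.

\begin{theorem}\label{th:field}
Over an infinite field, the derivatives of order at most $l$ can be computed
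without divisions using
\[
 2^n+5\sigma(n,l)+O\bigl(2^nn^{-1/2}\log n\bigr)
\]
nonscalar multiplications, uniformly in $0\le l\le n$. All derivatives take at
most $(6+O(1/n))2^n$.
\end{theorem}

\begin{proof}
Let $n$ be large, and put $h=\lceil3\log_2n\rceil$, $m=n^2$ and
$\tau=2^h\sigma(n-h,l)\le2^n$.

The first pass treats $k=n-h$ variables, with $\mathcal S$ consisting of the sets
of size at most $l$. Here $J=2^h\ge n^3$, so \eqref{eq:pass} is at most
$2^n+2\tau+O(2^n/n)$.

For each $S\in\mathcal S$ we now have an MP in the last $h$ variables, whose
derivatives are the $b_U$ with $U\cap[n-h]=S$. The second pass computes all of
these, and they include every derivative of order at most $l$. Now $k=h$,
$J=\sigma(n-h,l)$ and $|\mathcal S|=2^h$, so \eqref{eq:pass} is at most
$3\tau+O(2^n/n)+O(n^5)$.

The total is $2^n+5\tau+O(2^n/n)$. Every set $U$ just considered has size at most
$l+h$. Hence
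\[
 \tau\le\sigma(n,l)+h\binom n{\lfloor n/2\rfloor}
     =\sigma(n,l)+O\bigl(2^nn^{-1/2}\log n\bigr).
\]
For $l=n$ we have $\tau=2^n$.
\end{proof}

In this measure the saving appears at moderate $n$. The table gives the number of
nonscalar multiplications per coefficient for all derivatives. Its last row comes
from \eqref{eq:pass} with two equal passes, rounded up.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$n$ & 16 & 20 & 24 & 32\\ \hline
pack size $m$ & 32 & 128 & 256 & 1024\\ \hline
\textsc{Shift} & 8 & 10 & 12 & 16\\ \hline
packed algorithm & 6.82 & 6.43 & 6.23 & 6.07\\ \hline
\end{tabular}
\end{center}

\subsection{A lower bound for unrestricted algorithms}

We now allow all four arithmetic operations, and the intermediate results may be
nonlinear in $r$. An algorithm only has to compute its outputs as rational
functions. The proof combines Pan's substitution method \cite{Pan} with Strassen's
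passage to quadratic terms \cite{Strassen}. We put $\sigma(n,-1)=0$.

\begin{theorem}\label{th:lower}
Let $\F$ be any field and $0\le l\le n-1$. Every straight-line algorithm over $\F$
for the derivatives of order at most $l$ uses at least
\[
 2^n-1+\sigma(n-1,l-1)
\]
nonscalar multiplications and divisions, even if all rational functions of $x$ are
supplied free of charge. In particular, all derivatives require at least
$3\cdot2^{n-1}-2$.
\end{theorem}

\begin{proof}
Let the algorithm have $s$ nonscalar steps.

\emph{Normalization.} Enlarging $\F$, assume that it is infinite. Choose a point
$(x^0,r^0)$ at which all intermediate results are defined and no divisor vanishes.
Replace the inputs by $x^0+x$ and $r^0+T(-x^0)r$. The output vector becomes
$T(x^0+x)r^0+T(x)r$, whose first term is free. We may therefore assume that all
intermediate results are power series in $x,r$ and that all divisors have nonzero
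constant terms.

For constants $c,c'$ and series $v,w$ without constant terms,
\[
 (c+v)(c'+w)=cc'+cw+c'v+vw,\qquad
 \frac{c+v}{1+w}=c+(v-cw)-\frac{(v-cw)w}{1+w}.
\]
Up to linear operations, the $j$th nonscalar step thus computes $g_j=v_jw_j$ or
$g_j=v_jw_j/(1+w_j)$. Here $v_j$ and $w_j$ have no constant terms and belong to
$L_{j-1}$, where
\[
 L_j=\F[[x]]+\operatorname{span}_\F\{r_S:S\subseteq[n]\}
          +\operatorname{span}_\F\{g_1,\dots,g_j\}.
\]
The outputs belong to $L_s$. No $g_j$ has terms of degree below two, so comparison
of linear terms gives
\begin{equation}\label{eq:span}
 b_S-r_S\in\F[[x]]+\operatorname{span}_\F\{g_1,\dots,g_s\}\qquad(|S|\le l).
\end{equation}

\emph{Substitution.} Retain $r_\emptyset$ and the variables $r_{S\cup\{n\}}$ with
$S\subseteq[n-1]$ and $|S|\le l$. Let $R$ be the ring of power series in $x$ and
the retained variables. The other
\[
 e=2^n-1-\sigma(n-1,l)
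\]
variables $r_S$ are initially called \emph{active}. Call a series \emph{simple} if
it is the sum of an element of $R$ and an $\F$-linear form in the currently active
variables.

Go through the steps in order, substituting for active variables. We maintain two
conditions: all earlier $g_j$ lie in $R$, and every substituted variable equals a
simple series without constant term. At step $j$ both $v_j$ and $w_j$ are then
simple. If neither contains an active variable, then $g_j\in R$. Otherwise set one
that does equal to zero, solve for an active variable occurring in it, and
substitute the solution everywhere. That variable ceases to be active, $g_j$
becomes zero, and both conditions are preserved.

After the last step every output is simple. Suppose that some $r_S$ is still
active. Its coefficient in $b_\emptyset=\sum_Ur_Ux^U$ is $x^S$ plus an $\F$-linear
combination of the monomials $x^U$ for which $r_U$ was substituted. This is not a
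constant, because $S\ne\emptyset$, and so $b_\emptyset$ is not simple. This
contradiction shows that all $e$ variables were substituted. At most $s-e$ of the
$g_j$ remain nonzero.

\emph{Counting.} After the substitution, take in \eqref{eq:span} the terms that
are bilinear in $x$ and the retained variables. On the left we obtain
\[
 \overline Q_S=\sum_{i\notin S}x_i\,\overline r_{S\cup\{i\}}\qquad(|S|\le l),
\]
where $\overline r_U$ is a linear form in the retained variables, equal to $r_U$
if $r_U$ is retained. By \eqref{eq:span} these forms span a space of dimension at
most $s-e$.

They are linearly independent. If $n\notin S$, the coefficient of $x_n$ in
$\overline Q_S$ is the retained variable $r_{S\cup\{n\}}$, whereas $x_n$ does not
occur if $n\in S$. A linear relation can therefore involve only sets containing
$n$. For such a set all the $r_{S\cup\{i\}}$ are retained, so $\overline Q_S=Q_S$.
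These forms are nonzero because $|S|\le n-1$, and no two have a common monomial.

It follows that $s\ge e+\sigma(n,l)$. The identity
$\sigma(n,l)=\sigma(n-1,l)+\sigma(n-1,l-1)$ gives the bound. For the last
assertion take $l=n-1$.
\end{proof}

Since $\sigma(n,l)=2\sigma(n-1,l-1)+\binom{n-1}{l}$, Theorems~\ref{th:field}
and~\ref{th:lower} imply \eqref{eq:main}. The value alone costs $2^n-1$
multiplications by Horner's rule. By the central limit theorem,
$\sigma(n,l)=o(2^n)$ exactly when $(n/2-l)/\sqrt n\to+\infty$. This proves the
following threshold.

\begin{corollary}
Over an infinite field, the derivatives of order at most $l=l(n)$ can be computed
with $(1+o(1))2^n$ nonscalar operations if and only if
$(n/2-l)/\sqrt n\to+\infty$. The criterion is the same whether or not divisions
are allowed.
\end{corollary}

For all derivatives, Theorem~\ref{th:lower} cannot be strengthened by examining
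only the quadratic terms of the outputs. These terms \eqref{eq:Q} are the
coefficients of the directional derivative $\sum_ix_i\partial_ia(t)$, and we can
determine their cost exactly.

\begin{theorem}\label{th:dir}
Over an infinite field of characteristic other than two, the least number of
nonscalar operations needed to compute all the forms $Q_S$ is $3\cdot2^{n-1}-2$.
\end{theorem}

\begin{proof}
For the lower bound, repeat the preceding proof with $l=n-1$ and with $r_S+Q_S$ in
place of $b_S$. There are two changes. In the normalization use the inputs $x^0+x$
and $r^0+r$, which alters the outputs only by free terms. To exclude an active
$r_S$, choose $i\in S$ and note that $Q_{S\setminus\{i\}}$ would still contain
$x_ir_S$.

The upper bound is clear for $n=1$, so let $n\ge2$. Write $a=a_0+t_na_1$ and
$\Lambda=\sum_{i<n}x_i\partial_i$. We need $\Lambda a_1$ and
$\Lambda a_0+x_na_1$, which are the two coefficients of
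$(\Lambda+\theta x_n)(a_1+\theta a_0)\bmod\theta^2$.

On MPs in $t_1,\dots,t_{n-1}$, let $A$ be multiplication by $\sum_{i<n}t_i$ with
all squares set to zero. The commutator $H_i=\partial_iA-A\partial_i$ acts only in
the variable $t_i$, by $1\mapsto1$ and $t_i\mapsto-t_i$. Put
\[
 B(\theta)=\theta x_n+\sum_{i<n}x_i(\partial_i+\theta H_i),\qquad
 w(\theta)=a_1+\theta(a_0-Aa_1).
\]
Direct expansion gives
\[
 (\Lambda+\theta x_n)(a_1+\theta a_0)\equiv
 (1+\theta A)\,B(\theta)\,w(\theta)\pmod{\theta^2}.
\]
The polynomial $B(\theta)w(\theta)$ has degree at most two in $\theta$. It is
enough to evaluate it at three distinct nonzero constants $c$.

On $f_0+f_1t_i$, the operator $\partial_i+cH_i$ is diagonal in the coordinates
$f_0+f_1/(2c)$ and $f_1$, with eigenvalues $c$ and $-c$. Let
$\varphi_{c,\varepsilon}$, for $\varepsilon\in\{1,-1\}^{n-1}$, be the tensor
products of these coordinates. Then $B(c)w(c)$ is obtained linearly from the
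products
\[
 \Bigl(x_n+\sum_{i<n}\varepsilon_ix_i\Bigr)\cdot\varphi_{c,\varepsilon}(w(c)).
\]
There are $3\cdot2^{n-1}$ products in all, and two of them can be saved. For
$\varepsilon=-\one$ the second factor is the coefficient of $t_1\cdots t_{n-1}$ in
$w(c)$. It is affine in $c$, so two of these three products determine the third.
For $\varepsilon=\one$ the second factor contains $c\,r_\emptyset$. No $Q_S$
depends on $r_\emptyset$, so we may replace $r_\emptyset$ by a linear form that
makes one such factor zero.
\end{proof}

\section{Multilinear Derivatives and the Taylor Shift}

For a polynomial $f$ of higher degrees, the corresponding task is the Taylor
shift, that is, finding the coefficients of $f(t+x)$. In characteristic zero the
shift in one variable reduces to a convolution \cite{ASU}. Treating $n$ variables
in turn then takes $O(nN)$ nonscalar multiplications for $N$ coefficients.
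Identity \eqref{eq:id} does not use multilinearity, and it removes the factor $n$
here too.

\begin{theorem}
Over an infinite field, the Taylor shift of a polynomial of degree less than $d_i$
in $t_i$, for $1\le i\le n$, can be computed without divisions using $O(N)$
nonscalar multiplications, where $N=d_1\cdots d_n$. The implied constant is
absolute.
\end{theorem}

\begin{proof}
For a group $G$ of variables put $N_G=\prod_{i\in G}d_i$ and
$\kappa=\sum_{i\in G}(d_i-1)<N_G$. Suppose that $N_G\le\sqrt N$. Make a pass over
$G$ with a single pack of size $m=N/N_G>\kappa$. The entries of
$T(\pm\theta^{-1}\one)$ are integer multiples of powers of $\theta$, so Steps 1
and 3 are free. After Step 1 the coefficient of a monomial of total degree $j$ has
exponents of $\theta$ in $[\,j-\kappa,\ m-1\,]$. Step 2 multiplies it by a
polynomial of degree $j$, at a cost of $m+\kappa$. The tables are built by the
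recurrences of Lemma~\ref{le:packed}. With Step 4, the pass costs at most
$2(m+\kappa)N_G+2mN_G\le6N$.

If every $d_i\le\sqrt N$, start with one group per variable and merge the two
groups with the smallest $N_G$ while at least four remain. Each merger preserves
$N_G\le\sqrt N$, so three passes suffice.

Otherwise some $d=d_i$ exceeds $\sqrt N$, and one pass handles all the other
variables. It remains to shift $N/d$ polynomials in one variable with $O(d)$
multiplications each. The factorization
\[
 x^dT(x)=\operatorname{diag}(x^d,x^{d-1},\dots,x)\,T(1)\,D(x)
\]
applies $x^dT(x)$ at this cost without divisions. It also applies
$(x+1)^dT(x)=T(-1)\,(x+1)^dT(x+1)$. There are fixed polynomials $g,h$ of degree
less than $d$ with $g(x)x^d+h(x)(x+1)^d=1$. Combining the two results with the
weights $g(x)$ and $h(x)$ gives $T(x)$ in $O(d)$ further multiplications.
\end{proof}

For all derivatives of an MP over an infinite field, the asymptotic nonscalar cost
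per coefficient lies between $3/2$ and $3$ with divisions, and between $3/2$ and
$6$ without them. Whether divisions improve the leading constant at all remains
open.

\end{document}
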